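# Sharp velocity exponents for a viscous Cahn–Hilliard system with convection and dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the velocity assumptions can be relaxed in the three-dimensional control system of Colli, Gilardi and Sprekels. The potentials are singular, both viscosities are positive, and the initial datum is of class $H^2$ and separated from the pure phases. Near each of their controls, the order parameter is a $C^2$ function of the velocity, from the norm of $L^{5/3}(Q)$ to the uniform norm. The exponent is optimal: if $p<5/3$ and the initial datum is not constant, then smooth perturbations of arbitrarily small $L^p(Q)$ norm bring the state arbitrarily close to a pure phase. Uniqueness among separated weak solutions has a different threshold. It holds for velocities in $L^{4/3}(Q)$, whereas for every $p<4/3$ and every initial datum as above some velocity in $L^p(Q)$ admits a continuum of such solutions. Both counterexamples come from one self-similar construction.

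## 1 Introduction

Fix a smooth, bounded and connected domain $\Omega\subset\mathbb R^3$ with boundary $\Gamma$ and outer normal $\nu$. For $T>0$, put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Colli, Gilardi and Sprekels [6] minimized a tracking functional subject to the state system

$$\partial_t\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad \tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu\quad\text{in }Q,\tag{1.1}$$

$$\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad \tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma\quad\text{on }\Sigma,\tag{1.2}$$

$$\rho(0)=\rho_0\quad\text{in }\overline\Omega.\tag{1.3}$$

Here $\rho_\Gamma$ and $\mu_\Gamma$ are the traces of the order parameter $\rho$ and the chemical potential $\mu$. The functions $f'$ and $f_\Gamma'$ blow up at the pure phases $\pm1$. The control is the velocity $u$, taken from

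$$\mathcal X:=\{u\in L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega))^3:\ \operatorname{div}u=0,\ u\cdot\nu=0\}.$$

The differentiability theory and the optimality conditions of [6] rest on two facts: the state is unique, and it stays away from $\pm1$, locally uniformly in $u$. We ask in which spaces $L^p(Q)$ these facts survive.

Velocity control had been studied earlier for a nonlocal model in [17]. For (1.1)–(1.3), the paper [5] proves uniqueness for $u\in L^2(0,T;L^3)$ and separation for $u\in H^1(0,T;L^{3/2})\cap L^\infty(0,T;L^3)$. Related viscous convective systems are analyzed in the appendices of [9, 11, 12]. Without viscosity, [10] constructs weak bulk–surface solutions for square integrable velocities and strong ones for velocities of Leray type. We know of no published proof that a velocity exponent is optimal for the viscous system.

Under the assumptions (A1)–(A3) below, we find two thresholds.

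- **Separation.** If $p\ge5/3$, separation is stable under small $L^p(Q)$ perturbations of any control in $\mathcal X$, and $u\mapsto\rho\in C^0(\overline Q)$ is of class $C^2$ near that control (Theorem 3.3). If $p<5/3$ and $\rho_0$ is not constant, both properties fail at every control (Theorem 5.1).
- **Uniqueness.** If $p\ge4/3$, there is at most one separated weak solution (Theorem 2.4). If $p<4/3$, every control in $\mathcal X$ is an $L^p(Q)$ limit of velocities having a continuum of separated weak solutions (Theorem 6.1).

The mechanism is due to the viscosity. On small scales, (1.1) reduces to

$$\Delta(\tau_\Omega\partial_t\rho-\Delta\rho)=u\cdot\nabla\rho.\tag{1.4}$$

Fast stirring therefore nearly conserves $\int|\nabla\rho|^2$, but it need not conserve the range of $\rho$. A structure of fixed Dirichlet energy within distance $\ell$ of a set of codimension $d$ has amplitude $\ell^{1-d/2}$. Changing its width before it diffuses takes a speed of about $\ell^{-3}$ for a time of about $\ell^2$. This contributes $\ell^{d+2-3p}$ to $\int_Q|u|^p$. Collapse to a point ($d=3$) gives the exponent $5/3$, and expansion from a circle ($d=2$) gives $4/3$.

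Concentrating drifts are a known source of counterexamples for advection–diffusion equations [1, 3, 18]. Nonuniqueness through an inverse cascade is familiar from Depauw's example [7]; for equations with diffusion, see [4, 16]. We borrow these general strategies. The additional difficulty is that an incompressible flow cannot produce an arbitrary evolution in (1.4), since $u\cdot\nabla\rho$ has zero integral inside each closed level surface of $\rho$. We meet all these constraints with a family of eccentric spheres.

Section 2 gives the setting and the uniqueness theorem, and Section 3 treats differentiability. Section 4 contains the self-similar construction, which is applied in Sections 5 and 6. Throughout, $C$ denotes a constant that may change from line to line.

## 2 Assumptions and the state system

We regard a pair $(v,v_\Gamma)$ as one function on $\overline\Omega$, equipped with the sum of volume and surface measure. We set

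$$\mathcal L^s:=L^s(\Omega)\times L^s(\Gamma),\qquad \mathcal H:=\mathcal L^2,$$

$$\mathcal V:=\{v\in H^1(\Omega):v_{|\Gamma}\in H^1(\Gamma)\},\qquad \mathcal W:=\{v\in H^2(\Omega):v_{|\Gamma}\in H^2(\Gamma)\}.$$

Then $\mathcal V\subset\mathcal L^6$ and $\mathcal W\subset C^0(\overline\Omega)$. We write $\|\cdot\|_s$ for the norm of $\mathcal L^s$ or, for vector fields, of $L^s(\Omega)^3$. The inner product of $\mathcal H$ is $(\cdot,\cdot)$.

The following assumptions hold throughout. They are those of [6], with the convexity required in [5] made explicit.

**(A1)** $\rho_0\in\mathcal W$ and $\max|\rho_0|<1$.

**(A2)** $\tau_\Omega>0$ and $\tau_\Gamma>0$.

**(A3)** $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma1}+f_{\Gamma2}$, where $f_1,f_{\Gamma1}\in C^3(-1,1)$ are convex and $f_2,f_{\Gamma2}\in C^3[-1,1]$. Moreover, $|f_1'|\le C(1+|f_{\Gamma1}'|)$, and $f_1'$ and $f_{\Gamma1}'$ tend to $\pm\infty$ at $\pm1$.

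**Theorem 2.1** ([5], [6, Sect. 2]). *For $u\in\mathcal X$, the system (1.1)–(1.3) has a unique solution with*

$$\mu\in L^\infty(0,T;\mathcal W),\qquad \rho\in W^{1,\infty}(0,T;\mathcal H)\cap H^1(0,T;\mathcal V)\cap L^\infty(0,T;\mathcal W).\tag{2.1}$$

*It satisfies $\rho\in C^0(\overline Q)$ and $\max_{\overline Q}|\rho|<1$.*

We write $\mathcal S(u):=\rho$ and denote by $\mathcal X_p$ the closure of $\mathcal X$ in $L^p(Q)^3$.

Next, we eliminate $\mu$. Let $\tau:=(\tau_\Omega,\tau_\Gamma)$ and $F(\rho):=(f'(\rho),f_\Gamma'(\rho_\Gamma))$. Let $Pv:=v-\operatorname{mean}v$ and $\mathcal H_0:=P\mathcal H$. By [5, Lem. 3.1], the operator

$$Av:=(-\Delta v,\ \partial_\nu v-\Delta_\Gamma v_\Gamma)$$

is self-adjoint in $\mathcal H$, with domain $\mathcal W$ and form domain $\mathcal V$. It has a bounded inverse $\mathcal N:\mathcal H_0\to\mathcal W\cap\mathcal H_0$. The operator $Mz:=P(\tau z)+\mathcal Nz$ is bounded, symmetric and coercive on $\mathcal H_0$. Whenever we write $Mz$, it is understood that $z\in\mathcal H_0$.

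For $g\in L^{6/5}(\Omega)^3$, define $\mathcal Dg\in\mathcal H_0$ by

$$(\mathcal Dg,Av)=\int_\Omega g\cdot\nabla v\quad\text{for all }v\in\mathcal W.$$

The Sobolev inequality, the Lax–Milgram lemma and Riesz–Thorin interpolation give, in turn,

$$\|\mathcal Dg\|_2\le C\|g\|_{6/5},\qquad \|\mathcal Dg\|_6\le C\|g\|_2,\qquad \|\mathcal Dg\|_{15/4}\le C\|g\|_{5/3}.\tag{2.2}$$

For $b\in C_c^\infty(\Omega)^3$ and $y\in\mathcal V$, the field $y\operatorname{curl}b-b\times\nabla y=\operatorname{curl}(yb)$ is orthogonal to gradients. Hence

$$\mathcal D(y\operatorname{curl}b)=\mathcal D(b\times\nabla y).\tag{2.3}$$

**Definition 2.2.** A *separated solution* for $u\in\mathcal X_{6/5}$ is a function

$$\rho\in\mathcal R:=W^{1,1}(0,T;\mathcal H)\cap L^\infty(0,T;\mathcal V)\cap L^2(0,T;\mathcal W)$$

with $\rho(0)=\rho_0$ and $\|\rho\|_{L^\infty(Q)}<1$, such that $\mu:=\tau\partial_t\rho+A\rho+F(\rho)$ satisfies

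$$(\partial_t\rho,v)+(\mu,Av)=\int_\Omega\rho u\cdot\nabla v\quad\text{for all }v\in\mathcal W,\text{ a.e. in }(0,T).$$

The last identity is equivalent to

$$M\partial_t\rho+A\rho+PF(\rho)=\mathcal D(\rho u).\tag{2.4}$$

The next estimate is used both for uniqueness and in the counterexamples.

**Lemma 2.3.** *Let $u\in\mathcal X_{4/3}$, $g\in L^{4/3}(0,T;L^2(\Omega))^3$ and $k\in L^2(0,T;\mathcal H)$. Suppose that $y\in\mathcal R\cap L^\infty(Q)$ solves*

$$M\partial_ty+Ay=\mathcal D(yu+g)+Pk,\qquad y(0)=0.\tag{2.5}$$

*Then, for $0<t\le T$,*

$$\|y\|_{L^\infty(0,t;\mathcal V)\cap L^2(0,t;\mathcal W)}\le C\big(\|g\|_{L^1(0,t;L^2)}+\|g\|_{L^{4/3}(0,t;L^{30/29})}+\|k\|_{L^2(0,t;\mathcal H)}\big).\tag{2.6}$$

*The constant depends only on $\Omega$, $\tau$, and upper bounds for $T$ and $\|u\|_{L^{4/3}(0,T;L^{5/4})}$.*

*Proof.* We first consider a solution $y\in H^1(0,T;\mathcal W)$ of $M\partial_ty+Ay=\mathcal Dj+Pk$, $y(0)=0$, with $j\in L^{4/3}(Q)^3$.

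**First estimate.** Given $\zeta\in L^2(\Gamma)$, put $w:=M^{-1}P(0,\zeta)$ and $v:=\mathcal Nw$. In $\Omega$, the function $\tau_\Omega w+v$ is constant. Therefore

$$\|w\|_{H^2(\Omega)}+\|v\|_{\mathcal W}\le C\|\zeta\|_{L^2(\Gamma)}.$$

Since $-\Delta v=w$ in $\Omega$ and $v_{|\Gamma}\in H^2(\Gamma)$, regularity for the Dirichlet problem [15, Ch. 2] gives the same bound for $v$ in $H^{5/2}(\Omega)\subset W^{1,30}(\Omega)$. Now

$$\int_\Gamma\partial_ty\,\zeta=(M\partial_ty,w)=(k-Ay,w)+\int_\Omega j\cdot\nabla v,$$

and consequently

$$\|\partial_ty\|_{L^2(\Gamma)}\le C\big(\|Ay\|_2+\|k\|_2+\|j\|_{30/29}\big).\tag{2.7}$$

**Second estimate.** Let $E:=\|y\|_2^2+\tau_\Omega\int_\Omega|\nabla y|^2+\tau_\Gamma\int_\Gamma|\nabla_\Gamma y|^2$. Testing the equation with $Ay$ gives

$$\tfrac12E'+\|Ay\|_2^2=\int_\Omega j\cdot\nabla y+(k,Ay)+(\tau_\Omega-\tau_\Gamma)\int_\Gamma\partial_ty\,\partial_\nu y.$$

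The trace inequality yields $\|\partial_\nu y\|_{L^2(\Gamma)}\le CE^{1/4}\|Ay\|_2^{1/2}$. By (2.7) and Young's inequality,

$$E(t)+\int_0^t\|Ay\|_2^2\le2\int_0^t\!\!\int_\Omega j\cdot\nabla y+C\int_0^t\big(E+\|k\|_2^2+\|j\|_{30/29}^{4/3}E^{1/3}\big).\tag{2.8}$$

**Conclusion.** Let $y$ be as in the statement and put $j:=yu+g$. We regularize in time, as in Lions' $L^4$ criterion [14]. Extend $y$, $j$ and $k$ by zero to $t<0$, and apply (2.8) to their averages over $(t-\varepsilon,t)$.

The Gagliardo–Nirenberg inequality $\|\nabla y\|_4^2\le C\|y\|_\infty\|y\|_{\mathcal W}$ shows that $\nabla y\in L^4(Q)^3$. Since $j\in L^{4/3}(Q)^3$, we may let $\varepsilon\to0$. Thus (2.8) holds for $y$ at almost every $t$.

Furthermore, $\int_0^t\int_\Omega yu\cdot\nabla y=0$, by approximation of $u$ with elements of $\mathcal X$. We also have $\|yu\|_{30/29}\le C\|u\|_{5/4}E^{1/2}$. Let $G$ be the sum of the three norms on the right of (2.6), and let $E_*:=\operatorname{ess\,sup}_{(0,t)}E$. Gronwall's lemma with the weight $1+\|u\|_{5/4}^{4/3}$ gives

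$$E_*+\int_0^t\|Ay\|_2^2\le C\big(GE_*^{1/2}+G^{4/3}E_*^{1/3}+G^2\big).$$

Young's inequality now implies (2.6). $\square$

**Theorem 2.4.** *For every $u\in\mathcal X_{4/3}$ there is at most one separated solution.*

*Proof.* The difference $y$ of two separated solutions satisfies (2.5) with $g=0$ and $|k|\le C|y|$. By (2.6) and Gronwall's lemma, $y=0$. $\square$

## 3 Differentiability of the control-to-state operator in $L^{5/3}(Q)$

To reach the critical exponent, we use the complex interpolation space $\mathcal E:=[\mathcal L^\infty,\mathcal W]_{2/5}$ (see [2]), restricted to real functions. It satisfies $\mathcal W\subset\mathcal E\subset\mathcal L^\infty$.

**Lemma 3.1.** *Let $1<r<\infty$, $2\le s<\infty$ and $2/r+3/s<2$. For $G\in L^r(0,T;\mathcal L^s)$, the problem $M\partial_ty+Ay=PG$, $y(0)=0$, has a unique solution $y=:\mathcal KG$ in $W^{1,r}(0,T;\mathcal H)\cap L^r(0,T;\mathcal W)$, and*

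$$\|y\|_{W^{1,r}(0,T;\mathcal H)\cap L^r(0,T;\mathcal W)}+\|y\|_{C^0(\overline Q)}\le C\|G\|_{L^r(0,T;\mathcal L^s)}.\tag{3.1}$$

*For $(r,s)=(3/2,5)$, the same bound holds for $\|y\|_{L^{15}(0,T;\mathcal E)}$. The constants remain valid on shorter time intervals.*

*Proof.* The operator $M^{-1}A$ is positive and self-adjoint on $\mathcal H_0$ for the inner product $(M\cdot,\cdot)$. Generators of analytic semigroups on Hilbert spaces have maximal $L^r$ regularity for $1<r<\infty$ [8]. This gives existence, uniqueness and the first bound in (3.1).

We rewrite the equation as

$$\tau\partial_ty+Ay=\widetilde G:=G-\mathcal N\partial_ty+\operatorname{mean}(\tau\partial_ty-G).$$

By the first bound, $\|\widetilde G\|_{L^r(0,T;\mathcal L^s)}\le C\|G\|_{L^r(0,T;\mathcal L^s)}$.

The semigroup $U(t):=\exp(-t\tau^{-1}A)$ is self-adjoint for $(\tau\cdot,\cdot)$. For $t\le T$, it maps $\mathcal H$ into $\mathcal V$ and $\mathcal W$ with norms at most $Ct^{-1/2}$ and $Ct^{-1}$. By Agmon's inequality, it maps $\mathcal H$ into $C^0(\overline\Omega)$ with norm at most $Ct^{-3/4}$. It is also a contraction on $\mathcal L^\infty$, as one sees by testing $\tau\partial_tz+Az=0$ with $(\pm z-\|z(0)\|_\infty)^+$. Interpolation gives

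$$\|U(t)\|_{\mathcal L^s\to C^0(\overline\Omega)}\le Ct^{-3/(2s)},\qquad \|U(t)\|_{\mathcal L^5\to\mathcal E}\le Ct^{-2/5}.$$

We use these bounds in $y(t)=\int_0^tU(t-t')\tau^{-1}\widetilde G(t')\,dt'$. The first kernel belongs to $L^{r/(r-1)}(0,T)$, which gives continuity and (3.1). Convolution with the second maps $L^{3/2}(0,T)$ into $L^{15}(0,T)$ by the Hardy–Littlewood–Sobolev inequality. For shorter intervals, extend $G$ by zero. $\square$

**Lemma 3.2.** *For $h\in\mathcal X_{5/3}$ and $y\in L^{15}(0,T;\mathcal E)$,*

$$\|\mathcal D(yh)\|_{L^{3/2}(0,T;\mathcal L^5)}\le C\|h\|_{L^{5/3}(Q)}\|y\|_{L^{15}(0,T;\mathcal E)}.$$

*Proof.* By density, assume that $h\in\mathcal X$. Fix the time and put $z:=\mathcal D(yh)$. By (2.2),

$$\|z\|_{15/4}\le C\|h\|_{5/3}\|y\|_\infty.\tag{3.2}$$

If $y\in\mathcal W$, then $Az=(-h\cdot\nabla y,0)$ and $z\in\mathcal W$. Testing with $|z|^{4/3}z$ gives

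$$\|z\|_{10}^{10/3}\le C\big\||z|^{5/3}\big\|_{\mathcal V}^2\le C\|h\|_{5/3}\|\nabla y\|_6\|z\|_{10}^{7/3}+C\|z\|_{10/3}^{10/3}.$$

Together with (3.2), this yields $\|z\|_{10}\le C\|h\|_{5/3}\|y\|_{\mathcal W}$. Since $\frac35\cdot\frac4{15}+\frac25\cdot\frac1{10}=\frac15$, interpolation gives $\|z\|_5\le C\|h\|_{5/3}\|y\|_{\mathcal E}$. Hölder's inequality in time completes the proof. $\square$

**Theorem 3.3.** *(i) For $u^1,u^2\in\mathcal X$,*

$$\|\mathcal S(u^1)-\mathcal S(u^2)\|_{C^0([0,T];\mathcal H)\cap L^2(0,T;\mathcal V)}\le C\|u^1-u^2\|_{L^{5/3}(Q)},$$

*where $C$ depends on the controls only through a bound for $\|u^1\|_{L^{5/3}(Q)}$. In particular, $\mathcal S$ extends continuously to $\mathcal X_{5/3}$.*

*(ii) Every $\bar u\in\mathcal X$ has a neighborhood $\mathcal U$ in $\mathcal X_{5/3}$ such that $\mathcal S:\mathcal U\to C^0(\overline Q)$ is of class $C^2$ and $\sup_{u\in\mathcal U}\max_{\overline Q}|\mathcal S(u)|<1$.*

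*Proof.* **Continuous dependence.** Test the difference of the equations (2.4) with $y:=\mathcal S(u^1)-\mathcal S(u^2)$. By (A3) and (2.2),

$$\tfrac12\tfrac d{dt}(My,y)+(Ay,y)\le C\big(\|y\|_2+\|yu^1\|_{6/5}+\|u^1-u^2\|_{6/5}\big)\|y\|_2.$$

Moreover,

$$C\|yu^1\|_{6/5}\|y\|_2\le C\|u^1\|_{5/3}\|y\|_2^{6/5}\|y\|_6^{4/5}\le\tfrac12(Ay,y)+C\|u^1\|_{5/3}^{5/3}\|y\|_2^2.$$

Gronwall's lemma proves (i).

**Differentiability.** Let $\bar\rho:=\mathcal S(\bar u)$ and $\mathcal Y:=C^0(\overline Q)\cap L^{15}(0,T;\mathcal E)$. By Lemmas 3.1 and 3.2,

$$\mathcal G(y,h):=y-\mathcal K\big[\mathcal D\big(y\bar u+(\bar\rho+y)h\big)-F(\bar\rho+y)+F(\bar\rho)\big]$$

defines a $C^2$ map from a neighborhood of the origin in $\mathcal Y\times\mathcal X_{5/3}$ into $\mathcal Y$. We have $\mathcal G(0,0)=0$ and $\partial_y\mathcal G(0,0)=I-\mathcal T$, where

$$\mathcal Ty:=\mathcal K[\mathcal D(y\bar u)-F'(\bar\rho)y].$$

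The operator $\mathcal T$ is bounded from $C^0(\overline Q)$ to $\mathcal Y$, and $\|(\mathcal Ty)(t)\|_\infty^{3/2}\le C\int_0^t\|y\|_\infty^{3/2}$. Iteration gives $\|\mathcal T^{n+1}\|\le C(C^n/n!)^{2/3}$ on $\mathcal Y$, so $I-\mathcal T$ is invertible.

The implicit function theorem provides a $C^2$ map $h\mapsto y(h)$ near $0$ with $y(0)=0$ and $\mathcal G(y(h),h)=0$. On a small ball, the functions $\bar\rho+y(h)$ are uniformly separated from $\pm1$.

If $h\in\mathcal X$, the argument of $\mathcal K$ lies in $L^\infty(0,T;\mathcal H)$, so $y(h)\in\mathcal R$. Thus $\bar\rho+y(h)$ is a separated solution, and it equals $\mathcal S(\bar u+h)$ by Theorem 2.4. By density and (i), this equality holds on the whole ball. $\square$

**Remark 3.4.** The derivative $\xi=D\mathcal S(\bar u)h$ solves

$$M\partial_t\xi+A\xi+P(F'(\bar\rho)\xi)=\mathcal D(\xi\bar u+\bar\rho h),\qquad\xi(0)=0.$$

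This is the linearized system of [6] with the chemical potential eliminated.

## 4 Self-similar approximate solutions

We now construct approximate solutions of (1.4) that emerge from the origin of $\mathbb R^d$, for $d\in\{2,3\}$. If $d=2$, we view $\mathbb R^2$ as a plane in $\mathbb R^3$, and the field $b$ below is normal to it. Fix $\alpha\in(0,1/2)$ and put

$$\ell=\ell(t):=t^\alpha,\qquad\theta=\theta(t):=t/\ell^2=t^{1-2\alpha}.$$

**Proposition 4.1.** *There exist $t_*\in(0,1/2)$, constants $C$ and $m$, functions $Y_0,\dots,Y_n\in C_c^\infty(\mathbb R^d)$ with $Y_0\not\equiv0$, and smooth fields $b,v,r$ on $\mathbb R^d\times(0,t_*]$ vanishing for $|x|\ge C\ell$, with the following properties. The function*

$$\varphi(x,t):=\ell^{1-d/2}\sum_{j=0}^n\theta^jY_j(x/\ell)\tag{4.1}$$

*satisfies*

$$\nabla(\tau_\Omega\partial_t\varphi-\Delta\varphi)=b\times\nabla\varphi+v+r,\qquad\operatorname{div}v=0,\tag{4.2}$$

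*and*

$$|b|+\ell|\nabla b|\le Ct^{-1}|\ln t|^m,\qquad|v|\le Ct^{-1}\ell^{-d/2},\qquad|r|+|\nabla r|\le C.\tag{4.3}$$

The divergence of (4.2) is (1.4) with $u=\operatorname{curl}b$, up to the bounded error $\operatorname{div}r$.

*Proof.* **The level surfaces.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. For $|z|<1$, set

$$H(z):=-\frac{\int_{\mathbb S}\omega_1(1+z\omega_1)^{-2}\,d\omega}{\int_{\mathbb S}(1+z\omega_1)^{-2}\,d\omega}.$$

Then $H(0)=0$ and $H'(0)=2/d$. Hence there is a smooth local inverse $H^{-1}:[0,\varepsilon_0]\to[0,1/2]$ for some $\varepsilon_0>0$. Solve

$$c'(R)=H^{-1}\big(R/c(R)\big),\qquad c(1/2)=4/\varepsilon_0.$$

Since $c$ increases, the solution exists on $[1/2,3]$, with $0\le c'\le1/2$.

The spheres $S_R:=\{c(R)e_1+R\omega:\omega\in\mathbb S\}$ are therefore strictly nested. We use $(R,\omega)$ as coordinates of $\xi=c(R)e_1+R\omega$. Their Jacobian $J$ and the gradient of $R$ are

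$$J=R^{d-1}(1+c'\omega_1),\qquad\nabla R=\frac{\omega}{1+c'\omega_1}.$$

The equation for $c$ says precisely that

$$\int_{S_R}|\nabla R|^2\,\xi\cdot\omega=R^{d-1}\int_{\mathbb S}\frac{R+c\,\omega_1}{(1+c'\omega_1)^2}\,d\omega=0.\tag{4.4}$$

For smooth $w$ supported in $[1,2]$, define $Y[w](\xi):=\int_{R(\xi)}^2w$. We extend it by a constant inside $S_1$ and by zero outside $S_2$. Write

$$\Phi(Y)(R):=\int_{S_R}\nabla Y\cdot\omega,\qquad\Lambda Y:=(\tfrac d2-1)Y+\xi\cdot\nabla Y.$$

We claim that

$$\Phi(\Lambda Y[w])=0\quad\text{for every such }w.\tag{4.5}$$

Indeed, for $Y=Y[w]$ we have $\nabla Y\cdot\nabla\Lambda Y=\frac12\operatorname{div}(|\nabla Y|^2\xi)$. By (4.4), its integral over the ball bounded by $S_R$ vanishes. Differentiating in $R$ by the coarea formula, we obtain $w\,\Phi(\Lambda Y)=0$. This proves (4.5) on $\operatorname{supp}w$. For other $R$, the function $Y$ is constant near $S_R$, so (4.5) holds there too.

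**Correction for diffusion.** We have $\Phi(Y[w])=-w\int_{S_R}|\nabla R|$. Consequently, there is a linear ordinary differential operator $L$ of second order, with smooth coefficients, such that

$$\Phi(\Delta Y[w])=\Phi(Y[Lw]).$$

Put $\sigma:=(R-1)(2-R)$ and $\gamma:=\tau_\Omega(1-2\alpha)$. Fix $n$ with $(n+1)(1-2\alpha)\ge3$. Let $w_0:=e^{-1/\sigma}$ on $(1,2)$ and $w_0:=0$ elsewhere, and define

$$w_j:=\frac{Lw_{j-1}}{j\gamma}\quad(j\ge1),\qquad Y_j:=Y[w_j],\qquad Y:=\sum_{j=0}^n\theta^jY_j.$$

With $\xi=x/\ell$, differentiation of (4.1) gives

$$\tau_\Omega\partial_t\varphi-\Delta\varphi=t^{-1}\ell^{1-d/2}\big(Z-\theta^{n+1}\Delta Y_n\big),\tag{4.6}$$

where

$$Z:=-\alpha\tau_\Omega\Lambda Y+\sum_{j=1}^n\theta^j\big(j\gamma Y_j-\Delta Y_{j-1}\big).$$

By (4.5) and the choice of the $w_j$, we have $\Phi(Z)=0$.

**A tangential field.** It follows that $\int_{\mathbb S}J\Delta Z\,d\omega=\frac d{dR}\Phi(Z)=0$. For each $R$ we can therefore solve $\Delta_{\mathbb S}\psi=J\Delta Z$ with $\int_{\mathbb S}\psi=0$. The field $X:=RJ^{-1}\nabla_{\mathbb S}\psi$ satisfies

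$$X\cdot\nabla Y=0,\qquad\operatorname{div}X=J^{-1}\Delta_{\mathbb S}\psi=\Delta Z.$$

The function $J\Delta Z$ is a finite sum of terms $\theta^iw_j^{(l)}(R)$ multiplied by fixed smooth functions of $(R,\omega)$. Since $\Delta_{\mathbb S}$ acts only on $\omega$, the same is true of $X$. In particular, $X$ is smooth and supported in $\{1\le R\le2\}$. For some $m_0$, we have on $\{1<R<2\}$

$$\sum_{j=0}^n|w_j|+|\nabla Y|+|\nabla^2Y|+|X|+|\nabla X|\le C\sigma^{-m_0}w_0.\tag{4.7}$$

**The velocity.** Take a smooth function $\chi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Set $\chi:=\chi_0(\sigma|\ln t|^2)$. On the support of $\chi$, we have $\sigma^{-1}\le|\ln t|^2$. Since $\theta$ is a positive power of $t$ and $|\nabla R|\ge2/3$, the bound (4.7) implies $|\nabla Y|\ge w_0/2$ there, provided that $t_*$ is small.

We define, with the right-hand sides evaluated at $\xi=x/\ell$,

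$$b:=\frac\chi t\,\frac{\nabla Y\times X}{|\nabla Y|^2},\qquad v:=\frac{\nabla Z-X}{t\,\ell^{d/2}},\qquad r:=\frac{(1-\chi)X-\theta^{n+1}\nabla\Delta Y_n}{t\,\ell^{d/2}}.$$

Then $b\times\nabla\varphi=t^{-1}\ell^{-d/2}\chi X$, so (4.6) implies (4.2). The bound for $b$ follows from (4.7), and the bound for $v$ is immediate.

Where $\chi\ne1$, we have $\sigma^{-m_0}w_0\le C\exp(-|\ln t|^2/4)$, which decays faster than any power of $t$. Finally, $\theta^{n+1}\le t^3$, whereas $t^{-1}\ell^{-1-d/2}\le t^{-9/4}$. These two facts give the bound for $r$. $\square$

For a given $p<(d+2)/3$, we henceforth choose

$$\alpha\in(0.49,\,0.5)\quad\text{with}\quad1+d\alpha>p(1+\alpha).\tag{4.8}$$

Then (4.3) gives

$$\int_0^\delta\!\!\int_{\mathbb R^d}\big(|b|+|\nabla b|\big)^p\le C\int_0^\delta t^{d\alpha-p(1+\alpha)}|\ln t|^{mp}\,dt\longrightarrow0\quad\text{as }\delta\to0.\tag{4.9}$$

## 5 Loss of separation below the exponent $5/3$

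Let $\bar u\in\mathcal X$ and $\bar\rho:=\mathcal S(\bar u)$. By Theorem 2.1, $\tau_\Omega\partial_t\bar\rho-\Delta\bar\rho$ is bounded. Interior parabolic regularity [13, Ch. IV] shows that $\nabla\bar\rho$ is continuous in $Q$. If $\rho_0$ is not constant, then $\nabla\bar\rho$ does not vanish identically in $Q$.

**Theorem 5.1.** *Let $1\le p<5/3$, and let $(x_0,t_0)\in Q$ satisfy $\nabla\bar\rho(x_0,t_0)\ne0$. There exist divergence-free fields $h_\delta\in C_c^\infty(Q)^3$, whose supports shrink to $(x_0,t_0)$, and points $(x_\delta,t_\delta)\to(x_0,t_0)$ such that*

$$\|h_\delta\|_{L^p(Q)}\to0\qquad\text{and}\qquad|\mathcal S(\bar u+h_\delta)(x_\delta,t_\delta)|\to1\qquad\text{as }\delta\to0.$$

*In particular, $\mathcal S:\mathcal X\to C^0(\overline Q)$ is discontinuous at $\bar u$ for the norm of $L^p(Q)$.*

*Proof.* Assume $x_0=0$, and apply Proposition 4.1 with $d=3$ and (4.8). For small $\delta>0$, set

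$$\lambda:=\delta^\alpha,\qquad\vartheta:=\delta/\lambda^2,\qquad\phi:=\varphi(\cdot,\delta),\qquad t_1:=t_0+\delta,\qquad t_2:=t_0+2\delta.$$

Both $\vartheta$ and $\lambda/\vartheta=\delta^{3\alpha-1}$ tend to zero. All constants below are independent of $\delta$.

Write $\Pi(\rho,\psi):=\int_\Omega\rho\,(\psi-\tau_\Omega\Delta\psi)$. If $\rho=\mathcal S(u)$ and $\psi$ is smooth with compact spatial support in $\Omega$, then (1.1) gives

$$\frac d{dt}\Pi(\rho,\psi)=\int_\Omega\rho\,\big[\partial_t\psi-\Delta(\tau_\Omega\partial_t\psi+\Delta\psi)+u\cdot\nabla\psi\big]+\int_\Omega f'(\rho)\Delta\psi.\tag{5.1}$$

We first make this pairing sufficiently large, and then collapse the test function.

**Preparation of the state.** Let $\eta:=\nabla\bar\rho(0,t_0)$ and $c_0:=\int_{\mathbb R^3}|\eta\times\nabla Y_0|^2$. We have $c_0>0$, because $Y_0$ is nonzero and compactly supported. Choose $\zeta\in C_c^\infty(0,1)$ with integral $1$, and put

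$$b_1(x,t):=\lambda^{-2}\zeta\Big(\frac{t-t_0}\delta\Big)\,\eta\times(\nabla Y_0)(x/\lambda),\qquad h_1:=\operatorname{curl}b_1.$$

Then $\int_Q|h_1|^{5/3}\le C\vartheta\to0$. By Theorem 3.3(ii), the states $\rho^1:=\mathcal S(\bar u+h_1)$ are uniformly separated.

By (2.3), the difference $y:=\rho^1-\bar\rho$ solves (2.5) with $u=\bar u+h_1$, $g=b_1\times\nabla\bar\rho$ and $|k|\le C|y|$. Lemma 2.3 and Gronwall's lemma give

$$\|y\|_{L^\infty(0,T;\mathcal V)}\le C\big(\delta\lambda^{-1/2}+\delta^{3/4}\lambda^{9/10}\big)\le C\vartheta\lambda^{3/2}.\tag{5.2}$$

Subtract the identities (5.1) for $\rho^1$ and $\bar\rho$, with the time-independent test function $\phi$. Since $y(t_0)=0$,

$$\begin{aligned}\Pi(y(t_1),\phi)={}&\int_{t_0}^{t_1}\!\!\int_\Omega(b_1\times\nabla\bar\rho)\cdot\nabla\phi\\&+\int_{t_0}^{t_1}\!\!\int_\Omega\Big[(b_1\times\nabla y+y\bar u)\cdot\nabla\phi+\nabla y\cdot\nabla\Delta\phi+\big(f'(\rho^1)-f'(\bar\rho)\big)\Delta\phi\Big].\end{aligned}$$

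By scaling and the continuity of $\nabla\bar\rho$, the first integral equals $\vartheta\lambda^{3/2}(c_0+o(1))$. Since $\|\nabla^j\phi\|_2\le C\lambda^{1-j}$ for $j\le3$, the estimate (5.2) bounds the second by $C\vartheta^2\lambda^{3/2}$. Thus, for small $\delta$, at least one choice $h_0\in\{0,h_1\}$ satisfies

$$\big|\Pi\big(\mathcal S(\bar u+h_0)(t_1),\phi\big)\big|\ge\tfrac13c_0\,\vartheta\lambda^{3/2}.\tag{5.3}$$

**Collapse.** For $\chi\in C_c^\infty(t_1,t_2)$ with $0\le\chi\le1$, let

$$h_\delta(t):=h_0(t)-\chi(t)\operatorname{curl}b(t_2-t),\qquad\rho:=\mathcal S(\bar u+h_\delta).$$

By (4.9), $\|h_\delta\|_{L^p(Q)}\to0$ for any choice of $\chi$. The state at time $t_1$ is the one in (5.3).

We apply (5.1) on $(t_1,t_2)$ with $\psi(t):=\varphi(s)$, where $s:=t_2-t$. By (4.2), the bracket in (5.1) equals

$$-\partial_s\varphi+\bar u\cdot\nabla\varphi+\operatorname{div}r+(1-\chi)\operatorname{curl}b\cdot\nabla\varphi,$$

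with $\varphi$, $b$ and $r$ evaluated at time $s$. The first three terms have $L^1(\Omega)$ norm at most $Cs^{-1}\ell(s)^{5/2}$, whose integral over $(0,\delta)$ is $C\lambda^{5/2}$.

The last term has $L^1(\Omega)$ norm at most $C(1-\chi)s^{-1}\ell(s)^{1/2}|\ln s|^m$. By dominated convergence, we can choose $\chi$ so that its time integral is at most $\lambda^{5/2}$.

Next, $\|\varphi(s)\|_1+\|\Delta\varphi(s)\|_1\le C\ell(s)^{1/2}$. Since $|\rho|\le1$, it follows that $\Pi(\rho(t),\psi(t))\to0$ as $t\to t_2$. Also, $\int_0^\delta\|\Delta\varphi\|_1\le C\vartheta\lambda^{5/2}$. Integrating (5.1) and using (5.3), we obtain

$$\tfrac13c_0\,\vartheta\lambda^{3/2}\le C\lambda^{5/2}+C\vartheta\lambda^{5/2}\max_{K_\delta}|f'(\rho)|,$$

where $K_\delta:=\{|x|\le C\lambda\}\times[t_1,t_2]$.

As $\lambda/\vartheta\to0$, we conclude that $\max_{K_\delta}|f'(\rho)|\ge1/(C\lambda)\to\infty$. Since $f'$ is bounded on compact subsets of $(-1,1)$, this forces $\max_{K_\delta}|\rho|\to1$. $\square$

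Theorems 3.3 and 5.1 with $\bar u=0$ determine when it takes a positive control effort to approach a pure phase.

**Corollary 5.2.** *Let $\rho_0$ be nonconstant, $1\le p<\infty$, and $\max_{\overline Q}|\mathcal S(0)|<\rho^*<1$. Then*

$$\inf\Big\{\int_Q|u|^p:\ u\in\mathcal X,\ \max_{\overline Q}|\mathcal S(u)|\ge\rho^*\Big\}$$

*is positive if and only if $p\ge5/3$.*

## 6 Loss of uniqueness below the exponent $4/3$

In this section $\rho_0$ may be constant. It suffices to consider $p$ close to $4/3$.

**Theorem 6.1.** *Let $6/5\le p<4/3$, $\bar u\in\mathcal X$ and $\varepsilon>0$. There exist $a_0>0$ and $u\in\mathcal X_p$ with $\|u-\bar u\|_{L^p(Q)}<\varepsilon$ for which the state system has pairwise distinct separated solutions $\rho^a$, $|a|\le a_0$. The field $u-\bar u$ is smooth for $t>0$ and vanishes near $\Gamma$. Each solution has the regularity (2.1) on $(t,T)$ for every $t>0$.*

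*Proof.* **An expanding ring.** Fix a circle in $\Omega$, of radius $q_0$. Let $q$ be the distance from its axis and $z$ the height above its plane. Apply Proposition 4.1 with $d=2$ and (4.8), in the variables $(q-q_0,z)$. Rotate the resulting functions and fields about the axis, keeping their names.

After decreasing $t_*$, we have $t_*<T$, and they are all supported in a fixed compact subset of $\Omega$. At time $t$, their supports have volume at most $C\ell^2$.

The field $(q_0/q)v$ is divergence-free in $\mathbb R^3$, and the Laplacian acquires the term $q^{-1}\partial_q$. Hence (4.2) becomes

$$\nabla(\tau_\Omega\partial_t\varphi-\Delta\varphi)=b\times\nabla\varphi+\frac{q_0}q\,v+\tilde r,\tag{6.1}$$

where

$$\tilde r:=r+\Big(1-\frac{q_0}q\Big)v-\nabla(q^{-1}\partial_q\varphi),\qquad|\tilde r|\le C/t.$$

Let $t_1<t_*/2$ be a small time, to be fixed below. Put $h:=\chi(t)\operatorname{curl}b$ and $u:=\bar u+h$. Here $\chi$ is smooth with values in $[0,1]$, equals $1$ for $t\le t_1$, and vanishes for $t\ge2t_1$.

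By (4.9), $\|h\|_{L^p(Q)}<\varepsilon$ if $t_1$ is small. Cutting off near $t=0$ shows that $u\in\mathcal X_p$. Moreover,

$$\|h(t)\|_{5/4}\le Ct^{-1+3\alpha/5}|\ln t|^m,$$

so $u$ is bounded in $L^{4/3}(0,T;L^{5/4})$ independently of $t_1$.

Set $\varphi^\circ:=P\varphi$. We apply $\mathcal D$ to (6.1), using (2.3) and the identity $\mathcal D\nabla\psi=P\psi$ for $\psi\in C_c^\infty(\Omega)$. On $(0,t_1)$ this gives

$$M\partial_t\varphi^\circ+A\varphi^\circ=\mathcal D(\varphi^\circ h+\tilde r)+Pk_0,\qquad k_0:=\mathcal NP\partial_t\varphi-\tau\operatorname{mean}\partial_t\varphi.\tag{6.2}$$

By the Sobolev inequality, $\|k_0\|_6\le C\|\partial_t\varphi\|_{6/5}\le Ct^{-1}\ell^{5/3}$.

**Approximating problems.** Let $\bar\rho:=\mathcal S(\bar u)$, and choose $\kappa>0$ with $|\bar\rho|\le1-3\kappa$. Since $d=2$, the function $\varphi$ is bounded. We can therefore choose $a_0>0$ with $a_0|\varphi^\circ|\le\kappa$.

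Fix $|a|\le a_0$ and $t_0\in(0,t_1)$. Theorem 2.1 provides a solution $\rho$ on $[t_0,t_1]$ with velocity $u$ and initial value $\bar\rho(t_0)+a\varphi^\circ(t_0)$. By (2.3), (2.4) and (6.2), the error $y:=\rho-\bar\rho-a\varphi^\circ$ satisfies

$$M\partial_ty+Ay=\mathcal D(yu+g)+Pk,\qquad y(t_0)=0,\tag{6.3}$$

where

$$g:=b\times\nabla\bar\rho+a\varphi\bar u-a\tilde r,\qquad k:=F(\bar\rho)-F(\rho)-ak_0.$$

Let $[t_0,t']$ be the largest subinterval of $[t_0,t_1]$ on which $|y|\le\kappa$. On it we have $|\rho|\le1-\kappa$. The constants in the next two steps are independent of $t_0$, $t'$, $t_1$ and $a$.

**First a priori estimate.** By (2.1) and (4.3),

$$\|b\times\nabla\bar\rho\|_2\le\|b\|_3\|\nabla\bar\rho\|_6\le Ct^{-1}\ell^{2/3}|\ln t|^m.$$

The size of the support gives $\|g\|_{30/29}\le C\ell^{14/15}\|g\|_2$. Since $\alpha>0.49$, we obtain for $t_0\le t\le t'$

$$\|g(t)\|_2\le Ct^{-0.68},\qquad\|g(t)\|_{30/29}\le Ct^{-0.23},\qquad\|k(t)\|_6\le Ct^{-0.19}.$$

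Lemma 2.3 then yields

$$\|y\|_{L^\infty(t_0,t;\mathcal V)\cap L^2(t_0,t;\mathcal W)}\le Ct^{0.31}.\tag{6.4}$$

**Second a priori estimate.** By (2.3), the right-hand side of (6.3) equals $PG$, with

$$G:=\mathcal D(b\times\nabla y+y\bar u+g)+k.$$

From (2.2), (4.3) and (6.4), we get $\|G(t)\|_6\le Ct^{-0.7}$. Lemma 3.1 applies with the exponents $7/5$ and $6$, because $10/7+1/2<2$. It gives

$$\|y\|_{C^0(\overline\Omega\times[t_0,t'])}+\|\partial_ty\|_{L^{7/5}(t_0,t';\mathcal H)}\le Ct_1^{1/70}.\tag{6.5}$$

We now fix $t_1$ so small that the right-hand side is less than $\kappa$. By continuity, $t'=t_1$.

**Existence.** Extend $y$ by zero to $(0,t_0)$ and let $t_0\to0$. By (6.4), (6.5) and [19, Sect. 8, Cor. 4], a subsequence converges strongly in $C^0([0,t_1];\mathcal H)$. It also converges weakly in $W^{1,7/5}(0,t_1;\mathcal H)\cap L^2(0,t_1;\mathcal W)$. The limit $y^a$ satisfies

$$|y^a|\le\kappa,\qquad\|y^a(t)\|_{\mathcal V}\le Ct^{0.31}.\tag{6.6}$$

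The approximating states are uniformly separated, and $u$ is bounded away from $t=0$. We can thus pass to the limit in (2.4). Hence $\rho^a:=\bar\rho+a\varphi^\circ+y^a$ solves (2.4) on $(0,t_1)$, with $|\rho^a|\le1-\kappa$.

By (4.1),

$$\|\varphi\|_2\le Ct^\alpha,\qquad\|\partial_t\varphi\|_2\le Ct^{\alpha-1},\qquad\|\varphi\|_{\mathcal V}\le C,\qquad\|\varphi\|_{\mathcal W}\le Ct^{-\alpha}.$$

As $0<\alpha<1/2$, the function $\rho^a$ has the regularity required in Definition 2.2 on $(0,t_1)$, and $\rho^a(0)=\rho_0$.

For almost every $t\in(0,t_1)$, we have $\rho^a(t)\in\mathcal W$. Theorem 2.1 gives a solution on $[t,T]$ with this initial value, and it agrees with $\rho^a$ on $[t,t_1]$ by Theorem 2.4. This extends $\rho^a$ to a separated solution on $[0,T]$ and proves the stated regularity.

**Distinctness.** By (4.1),

$$\lim_{t\to0}\|\nabla\varphi(t)\|_2^2=2\pi q_0\int_{\mathbb R^2}|\nabla Y_0|^2=:c_1^2>0.$$

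Together with (6.6), this gives $\|\nabla(\rho^a-\rho^{a'})(t)\|_2\to c_1|a-a'|$ as $t\to0$. The solutions are therefore pairwise distinct. $\square$

**Remark 6.2.** For $a\ne0$, the solution $\rho^a$ attains its initial value strongly in $\mathcal H$ but only weakly in $\mathcal V$. A positive amount of Dirichlet energy enters through the circle at $t=0$, and Lemma 2.3 excludes this for velocities in $L^{4/3}(Q)$.

The exponent $4/3$ concerns separated solutions. We do not assert that they exist for every $u\in\mathcal X_{4/3}$, and we leave open the uniqueness of nonseparated solutions for $4/3\le p<5/3$. Likewise, Theorem 5.1 concerns the uniform norm and does not exclude differentiability into weaker spaces.
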